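\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\bP{\mathbb{P}}
\def\ee{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}

\begin{document}

\title{The exact modulus of continuity in the risk factor\\ for long run control of nonhomogeneous Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal long run risk sensitive reward of a controlled nonhomogeneous Feller process with uniformly bounded rewards is studied as a function of the risk factor. Let $R_n$ be the sum of the future reward spans discounted by Dobrushin coefficients. If $R_n\leq R$ for all $n$, the increment of the value between any two risk factors $\gamma_1<\gamma_2$ is at most the mean reward span times an explicit function of $\gamma_1R$ and $\gamma_2R$. Slowly mixing two state chains show that this function cannot be lowered at any point. For arbitrary Dobrushin coefficients the supremum of the possible jumps at the risk factor zero is computed. This gives a necessary and sufficient condition on the coefficients and the spans under which every model has a continuous value.
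\end{abstract}

\section{Introduction}

Consider a controlled Markov process $(X_n)$ on $(\Omega,F,(F_n),\bP)$ with a Polish state space $E$, a compact metric action set $U$ and time dependent transition kernels $\bP_n^a(x,\cdot)$. As in \cite{Ste2025}, the kernels are weakly continuous in $(x,a)$ and the rewards $c_n:E\times U\to\mathbb{R}$ are continuous. We also require the rewards to be bounded uniformly in $n$. These data, together with a fixed initial state, will be called a \emph{model}. A control $V=(a_n)$ is an adapted sequence of actions. It is Markov if $a_n=u_n(X_n)$ with Borel functions $u_n$.

For a bounded random variable $Z$ put $\cE^\gamma[Z]=\gamma^{-1}\ln\ee[e^{\gamma Z}]$ when $\gamma\neq0$, and $\cE^0[Z]=\ee[Z]$. The long run functional and its value are
\begin{equation}\label{fun}
J(V,\gamma)=\liminf_{N\to\infty}\frac1N\,\cE_V^\gamma[S_N],\qquad S_N=\sum_{n=0}^{N-1}c_n(X_n,a_n),\qquad \lambda(\gamma)=\sup_VJ(V,\gamma).
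\end{equation}
The supremum is over all controls. By Jensen's inequality $\lambda$ is nondecreasing. Our question is how fast it can increase.

Let $B(E)$ be the space of bounded Borel functions and let $\|f\|_{sp}=\sup f-\inf f$. Given numbers $\Delta_n\in[0,1]$ and a bounded sequence $s_n\geq0$, we say that a model is of \emph{type} $(\Delta_n,s_n)$ if
\begin{equation}\label{type}
\bP_n^a(x,B)-\bP_n^{a'}(x',B)\leq\Delta_n,\qquad \|c_n\|_{sp}\leq s_n
\end{equation}
for all $n,x,x',a,a'$ and all Borel sets $B$. For $n<N$ define
\begin{equation}\label{defR}
R_N^N=0,\qquad R_n^N=s_n+\Delta_nR_{n+1}^N,\qquad R_n=\sup_{N>n}R_n^N,\qquad \bar s=\limsup_{N\to\infty}\frac1N\sum_{n<N}s_n .
\end{equation}
Thus $R_n=s_n+\Delta_ns_{n+1}+\Delta_n\Delta_{n+1}s_{n+2}+\ldots$ is the quantity on which the theory in \cite{Ste2025} is built.

Mixing alone does not guarantee bounded solutions to the risk sensitive Bellman equation (see \cite{PS}). In place of a verification theorem we therefore use the following comparison. For a Markov control $V$ let $W_j^V(x,\gamma)$ be $\cE^\gamma_V$ of the reward collected over the block $j^2\leq n<(j+1)^2$, for the process started from $x$ at time $j^2$.

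\begin{theorem}\label{comp}
Let $\gamma_1<\gamma_2$. Suppose that $W_j^V(x,\gamma_2)-W_j^V(x',\gamma_1)\leq D_j$ for all $j\geq0$, all $x,x'\in E$ and all Markov controls $V$. Then
\[
\lambda(\gamma_2)-\lambda(\gamma_1)\leq\limsup_{k\to\infty}\frac1{k^2}\sum_{j<k}D_j .
\]
\end{theorem}

\begin{proof}
Apply finite horizon dynamic programming with risk factor $\gamma_2$ to each block separately. By continuity and compactness the maxima are attained by Borel selectors, which together form a Markov control $\hat V$. Put $M_j=\sup_xW_j^{\hat V}(x,\gamma_2)$. Given $F_{j^2}$, the reward of the $j$-th block has conditional $\cE^{\gamma_2}$ at most $M_j$ under any control $V$. Under $\hat V$ it has conditional $\cE^{\gamma_1}$ at least $M_j-D_j$. Conditioning on the blocks successively we get
\[
\cE_V^{\gamma_2}[S_{k^2}]\leq\sum_{j<k}M_j\leq\cE_{\hat V}^{\gamma_1}[S_{k^2}]+\sum_{j<k}D_j .
\]
Since the rewards are uniformly bounded, the lower limit in \eqref{fun} may be taken along squares. Dividing by $k^2$ gives the claim.
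\end{proof}

For homogeneous models the convergence $\lambda(\gamma)\to\lambda(0)$ was studied in \cite{DS} and \cite{CCC}. The latter paper proves it under a simultaneous Doeblin condition and gives examples of discontinuity under weaker recurrence. Dependence on $\gamma$ in finite homogeneous models is analysed in \cite{BPS}. The closest work is that of Stettner \cite{Ste2025}, who shows that for each fixed $n$ the solution and the constant of the $n$-th nonhomogeneous Bellman equation are continuous in $\gamma$. He assumes that $\sup_nR_n<\infty$, that the products $\Delta_n\cdots\Delta_{n+k}$ tend to zero as $k\to\infty$, that the ratios $\bP_n^a(x,B)/\bP_n^a(x',B)$ are bounded for each $n$, and that the risk sensitive operators satisfy similar contraction conditions. No modulus of continuity for $\lambda$ is given there.

Quantitative information about a fixed Markov control comes from concentration inequalities. The coupling method of Marton \cite{Marton} gives $|\cE^\gamma[S_N]-\ee S_N|\leq|\gamma|\sum_n(R_n^N)^2/8$; see \cite[Theorem 2.9]{Paulin} and also \cite{KR}. For constant $\Delta_n$ and $s_n$ the right order in $1/(1-\Delta_n)$ follows from \cite[Corollary 2.11]{Paulin}. Sharp Hoeffding bounds for stationary chains with a spectral gap are proved in \cite{LP} and \cite{FJS}. All these inequalities compare a risk factor with zero.

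Here two arbitrary risk factors are compared. For $\alpha<\beta$ let
\begin{equation}\label{Phi}
\Phi(\alpha,\beta)=
\begin{cases}
\dfrac{\beta-\alpha}{2+2\sqrt{1-\alpha\beta}} & \text{if } |\alpha+\beta|<2,\\[3mm]
1-\dfrac{\max\{1,\alpha\}}{\beta} & \text{if } \alpha+\beta\geq2,\\[3mm]
\Phi(-\beta,-\alpha) & \text{if } \alpha+\beta\leq-2 .
\end{cases}
\end{equation}
We prove that every model with $\sup_nR_n\leq R$ satisfies
\[
\lambda(\gamma_2)-\lambda(\gamma_1)\leq\bar s\,\Phi(\gamma_1R,\gamma_2R)\qquad\text{for all }\gamma_1<\gamma_2,
\]
and that $\Phi$ is the smallest function with this property. The other conditions of \cite{Ste2025} listed above are not needed. We then drop the boundedness of $R_n$. All models of a given type have a continuous value if and only if the times at which $R_n^N$ is large have vanishing upper density, when weighted by $s_n$. In general the limiting density equals the supremum of the jumps at $\gamma=0$.

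The chains in our lower bounds are of the kind that Le\'on and Perron \cite{LP} found to be extremal for Hoeffding's inequality. The upper bound starts from the chord argument used in reverse inequalities for power means, such as Specht's \cite{Specht}. The new step is to move the chord continuously while a reward is added, in such a way that its length obeys an autonomous differential equation.

Section 2 contains this finite horizon estimate. It is applied to long run values in Section 3, and the optimality of $\Phi$ is shown in Section 4. Section 5 deals with unbounded $R_n$.

\section{Main technical estimate}

In this section $N$ is fixed and $(X_n)$ is an uncontrolled Markov process. Its Borel kernels $P_n$ and rewards $f_n\in B(E)$ satisfy \eqref{type}, and no continuity is required. Let $W(x,\gamma)$ be $\cE^\gamma[\sum_{n<N}f_n(X_n)]$ for $X_0=x$. Define
\[
g(t)=\begin{cases}t/4 & \text{if }0\leq t\leq2,\\ 1-1/t & \text{if }t\geq2,\end{cases}
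\qquad \pi(t)=t\,g(t).
\]
Both functions are increasing, $\pi$ is Lipschitz with constant $1$, and
\begin{equation}\label{pimax}
\pi(t)=\max_{r\leq1}\,r(t-r).
\end{equation}
For $\theta\in[-1,1)$ consider the equation
\begin{equation}\label{ode}
\ell'=1+\theta\,\pi(\ell).
\end{equation}
Its right hand side is Lipschitz and equals $1$ at $\ell=0$. Hence a solution with $\ell(0)\geq0$ exists and is positive for all $t>0$. For $n=N-1,\ldots,0$ let $\ell_n$ be the solution on $[0,s_n]$ with
\begin{equation}\label{init}
\ell_{N-1}(0)=0,\qquad \ell_n(0)=\Delta_n\,\ell_{n+1}(s_{n+1})\quad\text{for }n<N-1 .
\end{equation}
Finally put $C_\theta=(1-\theta)^{-1/\theta}$, with $C_0=e$.

\begin{theorem}\label{mtech}
For $\theta\in[-1,1)$ and $x,x'\in E$ we have
\begin{equation}\label{main}
W(x,1)-W(x',\theta)\leq(1-\theta)\sum_{n<N}\int_0^{s_n}g(\ell_n(t))\,dt+\ln\bigl(1+C_\theta\,\ell_0(s_0)\bigr).
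\end{equation}
\end{theorem}

For the proof let $\theta\neq0$ and $e_\theta(t)=(e^{\theta t}-1)/\theta$. Denote by $\cK(\ell,d)$ the set of pairs $(v,w)\in B(E)^2$ for which there is a constant $A$ such that the function $y=e_\theta(v-A)$ satisfies
\begin{equation}\label{class}
\|y\|_{sp}\leq\ell\qquad\text{and}\qquad e^{w-A-d}\leq1+y\quad\text{on }E.
\end{equation}
The second condition is affine in $(e^{\theta v},e^w)$, so it is preserved by transition kernels. The effect of adding a reward is described by the next lemma.

\begin{lemma}\label{step}
Let $\ell$ solve \eqref{ode} on $[0,s]$ with $\ell(0)>0$, and put $d(t)=d+(1-\theta)\int_0^tg(\ell(r))\,dr$. If $(v,w)\in\cK(\ell(0),d)$, $f\in B(E)$ and $\|f\|_{sp}\leq s$, then $(v+f,w+f)\in\cK(\ell(s),d(s))$.
\end{lemma}

\begin{proof}
A constant added to $f$ is absorbed by $A$, so we may take $f=s\varphi$ with $0\leq\varphi\leq1$. Let $A$ and $y$ be as in \eqref{class} and let $m=\inf y$. Then $m\geq-1$ by \eqref{class}, and $1+\theta m>0$ because $v$ is bounded. Define $b(t)$ by
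\begin{equation}\label{defb}
e^{\theta b(t)}\ell(t)=e^{\theta t}\ell(0)+(1+\theta m)\,e_\theta(t).
\end{equation}
The right hand side is positive, so $b$ is well defined and continuously differentiable, with $b(0)=0$. For $\eta\in\mathbb{R}$ and $q\in[0,1]$ let
\[
Y(t,\eta,q)=\frac{(1+\theta\eta)\,e^{\theta(qt-b(t))}-1}{\theta},\qquad\text{so that}\qquad \partial_tY=(q-b')(1+\theta Y).
\]
Put $y_-(t)=Y(t,m,0)$, $y_+(t)=Y(t,m+\ell(0),1)$ and
\[
y_t(x)=Y(t,y(x),\varphi(x))=e_\theta\bigl(v(x)+t\varphi(x)-A-b(t)\bigr).
\]
The function $Y$ is increasing in $\eta$, and it is nondecreasing in $q$ when $1+\theta\eta>0$, in particular for $\eta=y(x)$. Changing first $q$ and then $\eta$, and using \eqref{defb}, we obtain
\begin{equation}\label{env}
y_-(t)\leq y_t(x)\leq y_+(t),\qquad y_+(t)-y_-(t)=\ell(t).
\end{equation}
Differentiating the last identity gives $\ell'=1+\theta y_+-\theta b'\ell$. Comparison with \eqref{ode} yields
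\begin{equation}\label{speed}
b'=\frac{y_+}{\ell}-g(\ell).
\end{equation}

We claim that $y_-\geq-1$ on $[0,s]$. This holds at $t=0$. Whenever $y_-\leq-1$ we have $y_+\leq\ell-1\leq\pi(\ell)$ by \eqref{pimax}, and so $b'\leq0$. Since $1+\theta y_-=(1+\theta m)e^{-\theta b}>0$, at such times $y_-'=-b'(1+\theta y_-)\geq0$. This proves the claim.

Now \eqref{pimax} with $r=-y_-$ gives $-y_-y_+\leq\pi(\ell)$. Consequently
\begin{equation}\label{chord}
\Bigl(q-\frac{y_+}{\ell}\Bigr)\eta\leq g(\ell)\qquad\text{for } q\in[0,1],\ \eta\in[y_-,y_+].
\end{equation}
Indeed, the left hand side is affine in each of $q$ and $\eta$, and at the corners it takes the values $-y_+^2/\ell$, $-y_-^2/\ell$ and $-y_-y_+/\ell$.

Fix $x$ and omit it from the notation. Let
\[
k_t=\exp\{w+t\varphi-A-b(t)-d(t)\},\qquad z_t=1+y_t-k_t,\qquad \zeta=\varphi-b'-(1-\theta)g(\ell).
\]
Then $k_t'=\zeta k_t$, and therefore
\[
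z_t'-\zeta z_t=(\varphi-b')(1+\theta y_t)-\zeta(1+y_t)
=(1-\theta)\Bigl[g(\ell)-\bigl(\varphi-b'-g(\ell)\bigr)y_t\Bigr].
\]
This is nonnegative by \eqref{env}, \eqref{speed} and \eqref{chord}. As $z_0\geq0$, it follows that $z_s\geq0$. Together with \eqref{env} this is \eqref{class} for the pair $(v+f,w+f)$, with the constant $A+b(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mtech}]
Both sides of \eqref{main} are continuous in $\theta$, so we may assume $\theta\neq0$. We may also add $\varepsilon>0$ to each right hand side in \eqref{init} and let $\varepsilon\to0$ at the end. Then all initial values are positive. Let $v_N=w_N=0$ and
\[
v_n=f_n+\frac1\theta\ln P_ne^{\theta v_{n+1}},\qquad w_n=f_n+\ln P_ne^{w_{n+1}},
\]
so that $v_0=W(\cdot,\theta)$ and $w_0=W(\cdot,1)$. If $(v,w)\in\cK(\ell,d)$, then
\[
\bigl(\theta^{-1}\ln P_ne^{\theta v},\,\ln P_ne^w\bigr)\in\cK(\Delta_n\ell,d).
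\]
To see this, keep the same $A$ and apply $P_n$ to the second inequality in \eqref{class}. The function $y$ is replaced by $P_ny$, and $\|P_ny\|_{sp}\leq\Delta_n\|y\|_{sp}$ by \eqref{type}.

Start from $(0,0)\in\cK(0,0)$ and alternate this observation with Lemma \ref{step}. We get $(v_0,w_0)\in\cK(\ell,d)$, where $\ell=\ell_0(s_0)$ and $d$ is the first term on the right of \eqref{main}. Let $A$ be the corresponding constant and let $t=v_0(x')-A$. By \eqref{class} we have $e_\theta(t)>-1$, which means that $C_\theta e^t>1$. Also $1+e_\theta(t)\leq e^t$, because $e_\theta(t)=\int_0^te^{\theta r}dr$ is nondecreasing in $\theta$. Hence
\[
e^{w_0(x)-A-d}\leq1+e_\theta(t)+\ell\leq e^t(1+C_\theta\ell).
\]
Taking logarithms gives \eqref{main}.
\end{proof}

It remains to compare $\ell_n$ with the functions $\rho_n(t)=R_n^N-s_n+t$. They satisfy \eqref{init} and $\rho_n'=1$.

\begin{corollary}\label{corPhi}
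Let $R>0$ and $R_n^N\leq R$ for $n<N$. Let $\gamma_1<\gamma_2$ be such that $\alpha=\gamma_1R<1$ and $\beta=\gamma_2R>-1$. Then for $x,x'\in E$
\[
W(x,\gamma_2)-W(x',\gamma_1)\leq\Phi(\alpha,\beta)\sum_{n<N}s_n+C,
\]
where $C$ depends only on $\gamma_1$, $\gamma_2$ and $R$.
\end{corollary}

\begin{proof}
We have $\cE^\gamma[-Z]=-\cE^{-\gamma}[Z]$ and $\Phi(\alpha,\beta)=\Phi(-\beta,-\alpha)$, so we may assume $\alpha+\beta\geq0$. Then $\gamma_2>0$. Multiplying $f_n$, $s_n$ and $R$ by $\gamma_2$ we reduce to the case $\gamma_2=1$, $R=\beta$ and $\gamma_1=\theta=\alpha/\beta\in[-1,1)$. Put
\[
\ell^*=\frac{2\beta}{1+\sqrt{1-\alpha\beta}}\quad\text{if }\alpha+\beta<2,\qquad
\ell^*=\frac{\beta-\alpha}{1-\alpha}\quad\text{if }\alpha+\beta\geq2 .
\]
In the first case $\ell^*<2$, because
\begin{equation}\label{disc}
1-\alpha\beta-(\beta-1)^2=\beta(2-\alpha-\beta)>0 .
\end{equation}
In the second case $\ell^*\geq2$. In both cases substitution gives
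\[
\kappa:=\frac{\ell^*}{\beta}=1+\theta\pi(\ell^*),\qquad (1-\theta)\,g(\ell^*)=\Phi(\alpha,\beta).
\]
By Theorem \ref{mtech} it is enough to show that
\begin{equation}\label{goal}
\sum_{n<N}\int_0^{s_n}\bigl(g(\ell_n)-g(\ell^*)\bigr)dt\leq0\qquad\text{and}\qquad \ell_0(s_0)\leq\max\{\ell^*,\beta\}.
\end{equation}
The functions $h_n=\ell_n-\kappa\rho_n$ satisfy \eqref{init}. Since $\rho_n\leq\beta$, they also satisfy
\begin{equation}\label{hn}
h_n'=\theta\bigl(\pi(\ell_n)-\pi(\ell^*)\bigr),\qquad \ell_n-\ell^*\leq h_n .
\end{equation}

Let $\theta\geq0$. Then \eqref{hn} gives $h_n'\leq\theta h_n^+$. By Gronwall's inequality and backward induction on $n$ we get $h_n\leq0$. Thus $\ell_n\leq\ell^*$ for all $n$, and \eqref{goal} holds.

Let $\theta<0$. Then $\ell_n'\leq1$, so $\ell_n\leq\rho_n\leq\beta$. Now $\ell_n$ may exceed $\ell^*$, and we have to average. Write $g=\chi\circ\pi$, where $\chi(r)=\sqrt r/2$ for $r\leq1$ and $\chi(r)=r/(1+r)$ for $r\geq1$. The function $\chi$ is increasing, concave and differentiable on $(0,\infty)$. With $K=\chi'(\pi(\ell^*))/|\theta|>0$, concavity and \eqref{hn} give
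\[
g(\ell_n)-g(\ell^*)\leq-Kh_n' .
\]
Where $h_n\leq0$, the left hand side is also nonpositive, again by \eqref{hn}. Hence $g(\ell_n)-g(\ell^*)\leq-K(h_n^+)'$ almost everywhere, and the sum in \eqref{goal} is at most
\[
K\sum_{n<N}\bigl(h_n^+(0)-h_n^+(s_n)\bigr).
\]
This is nonpositive, since $h_{N-1}(0)=0$ and $h_n^+(0)\leq h_{n+1}^+(s_{n+1})$ for $n<N-1$.
\end{proof}

\begin{corollary}\label{cortanh}
For any $\Delta_n\in[0,1]$, any $\gamma>0$ and $x,x'\in E$ we have
\[
W(x,\gamma)-W(x',-\gamma)\leq\sum_{n<N}\int_{R_n^N-s_n}^{R_n^N}\tanh\frac{\gamma t}2\,dt+\frac{\ln5}{\gamma}.
\]
\end{corollary}

\begin{proof}
By scaling take $\gamma=1$, and let $\theta=-1$. The functions $\psi_n=2\tanh(\rho_n/2)$ take values in $[0,2)$ and solve \eqref{ode}. We have $\psi_{N-1}(0)=0$, and $\psi_n(0)\geq\Delta_n\psi_{n+1}(s_{n+1})$ by concavity of $\tanh$ on $[0,\infty)$. Solutions of \eqref{ode} do not cross, so $\ell_n\leq\psi_n$ by backward induction. Thus $2g(\ell_n)\leq\tanh(\rho_n/2)$ and $1+C_{-1}\ell_0(s_0)\leq5$. Now apply \eqref{main}.
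\end{proof}

\section{Applications to long run values}

A Markov control turns a model of type $(\Delta_n,s_n)$ into a process of the kind studied in Section 2, with $P_n(x,\cdot)=\bP_n^{u_n(x)}(x,\cdot)$ and $f_n(x)=c_n(x,u_n(x))$. This leads to the following result.

\begin{theorem}\label{modulus}
Consider a model of type $(\Delta_n,s_n)$ with $\sup_nR_n\leq R$, where $0<R<\infty$. Then for all real $\gamma_1<\gamma_2$
\begin{equation}\label{mod}
0\leq\lambda(\gamma_2)-\lambda(\gamma_1)\leq\bar s\,\Phi(\gamma_1R,\gamma_2R).
\end{equation}
In particular $\lambda$ is Lipschitz on $\mathbb{R}$ with constant $\bar sR$. The same bounds hold for $J(V,\cdot)$ for each Markov control $V$.
\end{theorem}

\begin{proof}
Suppose first that $\gamma_1R<1$ and $\gamma_2R>-1$. Corollary \ref{corPhi} gives the bound for $J(V,\cdot)$ at once. Applied to the block $j^2\leq n<(j+1)^2$, it shows that the assumption of Theorem \ref{comp} holds with
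\[
D_j=\Phi(\gamma_1R,\gamma_2R)\sum_{j^2\leq n<(j+1)^2}s_n+C.
\]
This proves \eqref{mod}.

The remaining cases are elementary. Let $0<\gamma_1<\gamma_2$ and $0\leq Z\leq T$. Then $\gamma_2\cE^{\gamma_2}[Z]\leq\gamma_1\cE^{\gamma_1}[Z]+(\gamma_2-\gamma_1)T$ and $\cE^{\gamma_1}[Z]\geq0$, so
\begin{equation}\label{triv}
\cE^{\gamma_2}[Z]-\cE^{\gamma_1}[Z]\leq(1-\gamma_1/\gamma_2)\,T .
\end{equation}
Under any control $S_N$ lies in a fixed interval of length $T=\sum_{n<N}s_n$. For $\gamma_1R\geq1$ we have $\Phi(\gamma_1R,\gamma_2R)=1-\gamma_1/\gamma_2$, so the bound holds for every $J(V,\cdot)$ and hence for $\lambda$. For $\gamma_2R\leq-1$ apply \eqref{triv} to $-S_N$ and the pair $(-\gamma_2,-\gamma_1)$. Finally, \eqref{Phi} shows that $\Phi(\alpha,\beta)\leq\beta-\alpha$, which gives the Lipschitz constant.
\end{proof}

\section{Optimality of the modulus}

For $p\in(0,1)$ and $\Delta\in[0,1]$ define a kernel on $\{0,1\}$ by
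\begin{equation}\label{two}
P_{\Delta,p}(x,\{1\})=\Delta x+(1-\Delta)p .
\end{equation}
With probability $\Delta$ the chain keeps its state. Otherwise it is \emph{refreshed}, that is, its state is drawn anew from the Bernoulli law with parameter $p$. The Dobrushin coefficient of this kernel is $\Delta$.

\begin{theorem}\label{sharp}
Let $R>0$, $\gamma_1<\gamma_2$ and $\eta>0$. There is a homogeneous uncontrolled model with two states and positive transition probabilities, of a type with $R_n\leq R$ and $\bar s>0$, such that
\[
\lambda(\gamma_2)-\lambda(\gamma_1)>\bar s\,\bigl(\Phi(\gamma_1R,\gamma_2R)-\eta\bigr).
\]
\end{theorem}

\begin{proof}
Take the kernel $P_{1-\varepsilon,p}$ and the reward $c(x)=\varepsilon rx$, where $0<\varepsilon<1$ and $0<r\leq R$. Then $\bar s=\varepsilon r$ and $R_n=r$. Put $z=\gamma r$. By the Perron--Frobenius theorem the lower limit in \eqref{fun} is a limit, and $e^{\gamma\lambda(\gamma)}$ is the largest eigenvalue of $Q=\mathrm{diag}(1,e^{\varepsilon z})P_{1-\varepsilon,p}$. As $\varepsilon\to0$,
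\[
\frac{Q-I}{\varepsilon}\to\begin{pmatrix}-p&p\\1-p&z-1+p\end{pmatrix}.
\]
The limit matrix has trace $z-1$ and determinant $-pz$. For $z\neq0$ the ratio $\lambda(\gamma)/\bar s\in[0,1]$ therefore converges to the largest eigenvalue of this matrix divided by $z$. This limit $\Lambda=\Lambda_p(z)$ solves
\begin{equation}\label{root}
\Lambda-z\Lambda(1-\Lambda)=p .
\end{equation}
The same is true for $z=0$, since $\lambda(0)=p\bar s$. The left hand side of \eqref{root} has degree at most two in $\Lambda$ and equals $0$ at $0$ and $1$ at $1$. Hence \eqref{root} has exactly one root in $[0,1]$.

Let $\alpha=\gamma_1R$ and $\beta=\gamma_2R$. Changing the sign of the reward replaces $\lambda(\gamma)$ by $-\lambda(-\gamma)$, so we may assume $\alpha+\beta\geq0$.

If $\alpha+\beta<2$, take $r=R$ and $p=(2-\alpha-\beta)/4$. The number $\sigma=1+\sqrt{1-\alpha\beta}$ satisfies $\sigma^2=2\sigma-\alpha\beta$, and $\sigma>\beta\geq|\alpha|$ by \eqref{disc}. Substitution in \eqref{root} now shows that
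\[
\Lambda_p(\alpha)=\frac12-\frac{\beta}{2\sigma},\qquad \Lambda_p(\beta)=\frac12-\frac{\alpha}{2\sigma}.
\]
The difference of these numbers is $\Phi(\alpha,\beta)$.

If $\alpha+\beta\geq2$, take $r=R/\max\{1,\alpha\}$, so that $\gamma_1r\leq1<\gamma_2r$. Equation \eqref{root} reads $\Lambda(1-z+z\Lambda)=p$. As $p\to0$, its root in $[0,1]$ tends to $0$ for $z\leq1$ and to $1-1/z$ for $z>1$. Thus
\[
\Lambda_p(\gamma_2r)-\Lambda_p(\gamma_1r)\to1-\frac1{\gamma_2r}=\Phi(\alpha,\beta).
\]
In both cases it remains to fix a suitable $p$ and then take $\varepsilon$ small.
\end{proof}

\begin{remark}
These chains satisfy the mixing and ratio conditions of \cite{Ste2025}. So adding those conditions, or homogeneity, or finiteness of $E$, does not improve \eqref{mod}. The optimal bound for the right derivative at $\gamma\geq0$, read off from \eqref{Phi}, is
\[
\frac{\bar sR}{2+2\sqrt{1-\gamma^2R^2}}\quad\text{for }\gamma<1/R,\qquad\qquad \frac{\bar s}{\gamma}\quad\text{for }\gamma\geq1/R .
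\]
It grows from $\bar sR/4$ to $\bar sR/2$ on $[0,1/R)$ and then jumps to $\bar sR$. In particular the Lipschitz constant $\bar sR$ cannot be multiplied by any universal factor smaller than one, and the worst case occurs at $|\gamma|=1/R$.
\end{remark}

\begin{remark}
Theorem \ref{sharp} concerns all types with a given bound $R$, and equality is approached as $\Delta\to1$. We do not claim that \eqref{mod} is exact for each fixed type. For constant $\Delta_n=\Delta\in(0,1)$ and $s_n=s>0$, the kernels $P_{\Delta,p}$ with reward $sx$ give $\gamma\lambda(\gamma)\to\max\{0,\gamma s+\ln\Delta\}$ as $p\to0$. The best Lipschitz constant for this type therefore lies between $s^2/\ln(1/\Delta)$ and $s^2/(1-\Delta)$. These numbers differ by at most $s^2$.
\end{remark}

\section{Continuity at $\gamma=0$ without boundedness of $R_n$}

Now let $\Delta_n\in[0,1]$ be arbitrary, so that $R_n$ may even be infinite. By \eqref{triv} and its reflection, $\lambda$ is continuous at every $\gamma\neq0$. To describe its behaviour near zero define, for $\gamma>0$ and $L>0$,
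\begin{gather*}
\omega(\gamma)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\int_{R_n^N-s_n}^{R_n^N}\tanh\frac{\gamma t}2\,dt,\\
\delta(L)=\limsup_{N\to\infty}\frac1N\sum_{n<N}s_n\mathbf{1}\{R_n^N>L\},\qquad \delta=\lim_{L\to\infty}\delta(L).
\end{gather*}

\begin{theorem}\label{jump}
Fix any type $(\Delta_n,s_n)$.
\begin{enumerate}
\item[(i)] Every model of this type satisfies $\lambda(\gamma)-\lambda(-\gamma)\leq\omega(\gamma)$ for all $\gamma>0$.
\item[(ii)] There is an uncontrolled two state model of this type with $\lambda(0)-\lambda(-\gamma)\geq\omega(\gamma)/4$ for all $\gamma>0$.
\item[(iii)] The supremum of $\lambda(0+)-\lambda(0-)$ over all models of this type equals $\delta$. The supremum over uncontrolled two state models is the same.
\end{enumerate}
Consequently, $\lambda$ is continuous on $\mathbb{R}$ for every model of this type if and only if $\delta=0$.
\end{theorem}

\begin{proof}
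Apply Corollary \ref{cortanh} to each block $j^2\leq n<(j+1)^2$ with $j<k$. The integrals do not decrease when $R_n^{(j+1)^2}$ is replaced by $R_n^{k^2}$, and the constant terms add up to $k\gamma^{-1}\ln5$. Theorem \ref{comp} now gives (i). With $s^*=\sup_ns_n$ we have $\omega(\gamma)\leq s^*\tanh(\gamma L/2)+\delta(L)$. Letting $\gamma\to0$ and then $L\to\infty$ we see that no jump exceeds $\delta$.

For the lower bounds fix $p\in(0,1)$. Put $\tilde\Delta_0=0$ and $\tilde\Delta_n=\Delta_n$ for $n\geq1$. Consider the model with kernels $P_{\tilde\Delta_n,p}$ from \eqref{two} and rewards $c_n(x)=s_n(x-p)$. It is of the given type. Since $\ee X_n=p$ for $n\geq1$, we have $\lambda(0)=0$. Let
\[
H(t)=\ln\bigl((1-p)e^{pt}+pe^{-(1-p)t}\bigr).
\]
This function is convex and nonnegative with $H(0)=0$, and $H(t)/t$ increases to $p$ as $t\to\infty$.

Fix $N$. For $1\leq n<N$ let $I_n$ be the indicator of the event that $X_n$ results from a refreshment. The $I_n$ are independent and $\ee I_n=1-\tilde\Delta_{n-1}$, so in particular $I_1=1$. Put
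\[
T_n=\sum_{k=n}^{N-1}s_k\prod_{i=n+1}^k(1-I_i).
\]
Then $T_n$ is independent of $I_n$ and $\ee T_n=R_n^N$. Given $(I_n)$, the chain is constant between refreshments and its values on these stretches are independent Bernoulli variables. Hence $S'=S_N-c_0(X_0)$ satisfies
\[
\ee\bigl[e^{-\gamma S'}\,\big|\,(I_n)\bigr]=\exp\Bigl\{\sum_{n=1}^{N-1}I_nH(\gamma T_n)\Bigr\}.
\]
Let $G(r)=\int_0^rH(\gamma t)\,t^{-1}dt$. Using Jensen's inequality twice and then the monotonicity of $H(t)/t$, we obtain
\begin{align*}
\ln\ee\,e^{-\gamma S'}&\geq\sum_{n=1}^{N-1}(1-\tilde\Delta_{n-1})H(\gamma R_n^N)
\geq\sum_{n=1}^{N-1}\bigl[G(R_n^N)-G(\tilde\Delta_{n-1}R_n^N)\bigr]\\
&=\sum_{n=1}^{N-1}\bigl[G(R_n^N)-G(R_n^N-s_n)\bigr].
\end{align*}
In the last step we shifted the index in the subtracted terms, using $\tilde\Delta_0=0$, $R_N^N=0$ and \eqref{defR}. The omitted time $n=0$ contributes a bounded amount. For a negative risk factor the lower limit in \eqref{fun} becomes an upper limit after the change of sign, so
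\begin{equation}\label{low}
\lambda(0)-\lambda(-\gamma)=\limsup_{N\to\infty}\frac{\ln\ee\,e^{-\gamma S_N}}{\gamma N}
\geq\limsup_{N\to\infty}\frac1N\sum_{n<N}\int_{R_n^N-s_n}^{R_n^N}\frac{H(\gamma t)}{\gamma t}\,dt .
\end{equation}

For $p=1/2$, concavity of $\tanh$ gives $H(t)=\int_0^{t/2}\tanh r\,dr\geq\frac t4\tanh\frac t2$, and (ii) follows. For general $p$ and $L>s^*$, keep in \eqref{low} only the terms with $R_n^N>L$. This yields
\[
\lambda(0)-\lambda(-\gamma)\geq\frac{H(\gamma(L-s^*))}{\gamma(L-s^*)}\,\delta(L).
\]
Letting $L\to\infty$ we get $\lambda(0)-\lambda(-\gamma)\geq p\delta$ for every $\gamma>0$. The jump of this model is thus at least $p\delta$. Since $p<1$ is arbitrary, (iii) is proved.
\end{proof}

The two examples below show how the condition $\delta=0$ is related to the condition $\sup_nR_n<\infty$ of \cite{Ste2025}.

\begin{example}
Boundedness of $R_n$ is not necessary. Let $s_n=1$. Let $\Delta_n=1$ on a set of density zero which contains arbitrarily long intervals, and $\Delta_n=0$ elsewhere. Then $\sup_nR_n=\infty$, but $R_n^N=1$ outside this set. Hence $\omega(\gamma)\leq\gamma/4$, and every model of this type has a continuous value.
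\end{example}

\begin{example}
Boundedness of $R_n$ cannot be replaced by any growth condition. Let $1\leq r_n\to\infty$. Decreasing this sequence if necessary, assume that $r_0=1$ and $0\leq r_{n+1}-r_n\leq1$. Put $s_n=1$ and $\Delta_n=(r_n-1)/r_{n+1}$. Then $r_n=1+\Delta_nr_{n+1}$, so $R_n\leq r_n$. Moreover $\Delta_n\leq1-1/(n+2)$, so $\Delta_n\cdots\Delta_{n+k}\to0$ as $k\to\infty$, and the kernels $P_{\Delta_n,1/2}$ have positive entries. On the other hand $\Delta_n\to1$, which gives $\delta=1$. The probability that the chain stays in a prescribed state at all times $1,\ldots,N$ is $e^{-o(N)}$. For the rewards $c_n(x)=x-1/2$ we therefore have $\lambda(\gamma)=\frac12\,\mathrm{sgn}(\gamma)$.
\end{example}

\end{document}
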